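# Minimax Rates in Quantile Regression for Failure-Time Data when a Stationary Covariate Is Observed Only until Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantile regression model of Gorfine, Goldberg and Ritov, a time-dependent covariate accelerates time through a function of known form and is recorded only until failure or censoring. We find the minimax $L_2$ rate when this function is unknown and $s$-Hölder. We assume independent censoring and a conditional failure density bounded above and below. The covariate is a stationary process of unknown law on the $d$-dimensional torus, whose time integrals smooth by $a\in[0,1]$ derivatives ($a=1$ for Brownian motion). If paths were also recorded after failure, the rate would be $n^{-s/(2s+d+2a)}$. When they stop at failure it is $n^{-s/(2s+d+4a)}$, so the degree of ill-posedness doubles. Enough additional baseline covariate values, without any outcomes, restore the faster rate. The same loss occurs in the original log-linear model. For a stationary binary Markov covariate that switches at a rate of order $\nu\ge1$, with $\nu\log(2\nu)\le n^{1/2}$, the two minimax errors are $(\nu/n)^{1/2}$ and $\nu/n^{1/2}$. The slower rates are forced by laws, permitted by the model, under which failure is associated with later covariate values.

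**Keywords:** quantile regression; time-dependent covariates; minimax lower bound; ill-posed inverse problem.

## 1. Introduction

A model for one conditional quantile leaves the rest of the conditional distribution free (Koenker and Bassett, 1978). With fixed covariates, this freedom does not affect rates of convergence. An $s$-smooth quantile function of $d$ variables can be estimated at the rate $n^{-s/(2s+d)}$ of mean regression (Stone, 1982; Chaudhuri, 1991).

For time-dependent covariates, Gorfine, Goldberg and Ritov (2017) obtained a single-quantile model by weakening the accelerated failure time model of Robins and Tsiatis (1992). A subject's baseline time runs at speed $g\{X(t)\}$, and only the $q$th quantile of the baseline failure time has to be free of the covariate path. They take $g$ to be log-linear, remark that another known form would serve, and propose root-$n$ estimators. The path is not recorded after failure, and the estimators rest on a baseline instrument such as $X(0)$. This raises two questions. How much accuracy remains if the form of $g$ is unknown? How much is lost, by every estimator, because the path stops at failure?

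We answer both for stationary covariates, under independent censoring and two-sided bounds on the conditional failure density. Suppose that integration along the path smooths by $a\in[0,1]$ derivatives, in the sense of (A5) below. Suppose also that $n$ subjects are followed, and that the baseline covariate is measured on $N\ge n$ subjects in all. Over a periodic Hölder class, the minimax rate is
$$
n^{-s/(2s+d+2a)}+N^{-s/(2s+d+4a)} .
$$
With complete paths the second term disappears. Take $N=n$, $d=1$ and $s=2$. The rate is then $n^{-2/5}$ for a fixed covariate, $n^{-2/7}$ for a Brownian-type covariate recorded throughout, and $n^{-2/9}$ when the record ends at failure. The marginal law of the covariate is ancillary in ordinary regression, but here information about it changes the exponent.

Chu, Sit and Ying (2025) study a different class of censored quantile models with time-dependent covariates. Nielsen and Linton (1995) estimate an unknown function of a covariate process when it determines the whole hazard. Rates under smoothing conditions such as (A5) are known for instrumental regression (Chen and Reiss, 2011), instrumental quantile regression (Horowitz and Lee, 2007) and functional linear quantile regression (Kato, 2012). Our complete-path exponent is the one those theories suggest. In none of these three problems does the outcome cut short the record of the regressor, and we know of no published counterpart of the exponent with $4a$. Its proof adapts two classical ideas: time changes of stationary flows (Totoki, 1966) for the upper bound, and the Doob ground-state transform for the lower bound.

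For a concrete case, consider an intermittent treatment that is switched on and off about $\nu$ times during a typical lifetime. Treatment status at entry says little about cumulative exposure, so $X(0)$ is a weak instrument. One might hope to do much better by using the many switches observed before failure. Section 5 shows that this hope fails in the minimax sense, for stationary Markov switching with unknown rates and $\nu\log(2\nu)\le n^{1/2}$.

## 2. Model and Estimation

### 2.1 The model

Fix $q\in(0,1)$ and constants $1<B<t_0$, where $t_0$ is the end of follow-up. Let $X$ be a càdlàg covariate process, and write $\bar X(t)=\{X(v):0\le v\le t\}$ and $\bar X=\bar X(t_0)$. For a function $g$ with values in $[1/B,B]$ and a bounded function $h$, define $\theta_g\in[1/B,B]$ and $A_g(h)$ by
$$
\int_0^{\theta_g}g\{X(t)\}\,dt=1,\qquad A_g(h)=\int_0^{\theta_g}h\{X(t)\}\,dt .
$$
The model states that, for an acceleration function $g^o$, the failure time $T$ satisfies
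$$
\operatorname{pr}(T\le\theta_{g^o}\mid\bar X)=q. \tag{1}
$$
The choice $g^o(x)=\exp(\beta_0+\gamma'x)$ gives the model of Gorfine et al. (2017). Let $F(\cdot\mid\bar X)$ and $f(\cdot\mid\bar X)$ be the conditional distribution function and density of $T$. Let $C\le t_0$ be an independent censoring time, and put $G(t)=\operatorname{pr}(C>t)$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$.

We compare two sampling schemes.

- **Stopped paths.** We observe $n$ independent copies of $\{Y,\Delta,\bar X(Y)\}$ and $N-n\ge0$ further independent copies of $X(0)$. For $N=n$ these are the data of Gorfine et al., with instrument $X(0)$.
- **Complete paths.** We observe $\bar X_1,\dots,\bar X_n$ as well.

Except in Section 5, the covariate takes values in the torus $\mathbb R^d/\mathbb Z^d$. For $h$ with Fourier coefficients $\hat h_j$, put $\|h\|_r^2=\sum_j(1+|j|^2)^r|\hat h_j|^2$ and $\|h\|=\|h\|_0$. Fix $s>0$, $a\in[0,1]$ and a constant $K$. Let $\mathcal G$ be the set of functions with values in $[1/B,B]$ and $s$-Hölder norm at most $K$. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q,B,t_0,s,d,a,K$.

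### 2.2 The estimation procedure

If $X$ is stationary, then for every $g$ and $h$,
$$
E[g\{X(0)\}A_g(h)]=E[h\{X(0)\}]. \tag{2}
$$
To see this, write the left side as
$$
\int_0^{t_0}E\Big[g\{X(0)\}\,h\{X(t)\}\,I\Big(\int_0^t g\{X(v)\}dv\le1\Big)\Big]dt .
$$
Shifting time by $t_0-t$ inside the expectation turns it into
$$
E\Big[h\{X(t_0)\}\int_0^{t_0}g\{X(t_0-t)\}\,I\Big(\int_{t_0-t}^{t_0}g\{X(v)\}dv\le1\Big)dt\Big].
$$
The integral over $t$ equals one, which proves (2).

The left side of (2) involves parts of the path that are missing after an early failure, while the right side is always estimable. Let $\hat G$ be the Kaplan–Meier estimator of $G$, truncated below at $1/K$, and set
$$
U_n(g,h)=\frac1n\sum_{i=1}^n\frac{I(Y_i>\theta_{gi})}{\hat G(\theta_{gi})}\,g\{X_i(0)\}A_{gi}(h)-(1-q)D_n(g,h), \tag{3}
$$
where
$$
D_n(g,h)=\begin{cases}N^{-1}\sum_{i\le N}h\{X_i(0)\}&\text{for stopped paths,}\\[2pt] n^{-1}\sum_{i\le n}g\{X_i(0)\}A_{gi}(h)&\text{for complete paths.}\end{cases}
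$$
The first term of (3) uses each path only up to $Y_i$. By (2), when $\hat G$ is replaced by $G$, both versions of (3) have expectation
$$
U(g,h)=E\big[\{q-F(\theta_g\mid\bar X)\}\,g\{X(0)\}A_g(h)\big].
$$
The quantities $q-F(\theta_g\mid\bar X)$ and $A_g(g-g^o)$ are the integrals from $\theta_g$ to $\theta_{g^o}$ of $f(t\mid\bar X)$ and $g^o\{X(t)\}$, respectively. Hence
$$
U(g,h)=E\{\kappa_gA_g(g-g^o)A_g(h)\}, \tag{4}
$$
where the random weight $\kappa_g$ is bounded away from zero and infinity whenever $f$ is. No linearization is involved in (4).

Let $k$ be a power of two with
$$
k\asymp\begin{cases}\min\{n^{1/(2s+d+2a)},\,N^{1/(2s+d+4a)}\}&\text{for stopped paths,}\\ n^{1/(2s+d+2a)}&\text{for complete paths,}\end{cases}
$$
and put $\delta=k^{-s-a}$. The Appendix constructs an $O(\delta)$-net $\mathcal N\subset\mathcal G$ for the norm $\|\cdot\|_{-a}$, with $\log|\mathcal N|\lesssim k^d$. The estimator is
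$$
\hat g=\arg\min_{g\in\mathcal N}\ \max_{h\in\mathcal N-\mathcal N}\frac{|U_n(g,h)|}{\|h\|_{-a}+\delta}. \tag{5}
$$

## 3. Asymptotic Properties

Let $\mathcal P$ be the set of laws that satisfy (1) and the following conditions.

- **(A1)** $g^o\in\mathcal G$.
- **(A2)** $1/K\le f(t\mid\bar X)\le K$ for $0\le t\le t_0$.
- **(A3)** $C$ is independent of $(T,\bar X)$, and $G(B)\ge1/K$.
- **(A4)** $X$ is strictly stationary, and $X(0)$ has a density bounded by $K$.
- **(A5)** $K^{-1}\|h\|_{-a}^2\le E\{A_g(h)^2\}\le K\|h\|_{-a}^2$ for all $g\in\mathcal G$ and all continuous $h$.

We take $K$ sufficiently large in terms of $q,B,t_0,s,d,a$. A fixed, uniformly distributed covariate then satisfies (A5) with $a=0$. For $0<a\le1$, let $Q_a$ be the law of the stationary process with generator $-(-\nabla^2)^a$. This is Brownian motion for $a=1$ and a symmetric stable process otherwise. Lemma 1 in the Appendix shows that $Q_a$ satisfies (A5). So does every law whose density with respect to $Q_a$ lies in $[1/2,2]$.

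**Theorem 1.** *Uniformly over $\mathcal P$ and $N\ge n$, the estimator (5) satisfies:*

1. *with complete paths, $E\|\hat g-g^o\|\lesssim n^{-s/(2s+d+2a)}$;*
2. *with stopped paths, $E\|\hat g-g^o\|\lesssim n^{-s/(2s+d+2a)}+N^{-s/(2s+d+4a)}$.*

Neither bound can be improved. Call a law *non-anticipating* if $F(t\mid\bar X)$ depends only on $\bar X(t)$ for each $t\le t_0$. Model (1) does not impose this property.

**Theorem 2.** *Fix any censoring law allowed by (A3). For all large $n$, all $N\ge n$ and every estimator $\tilde g$, the following hold.*

1. *With complete paths,*
$$\sup_{\mathcal P}E\|\tilde g-g^o\|\gtrsim n^{-s/(2s+d+2a)}.$$
*This remains true if the covariate law is any given law satisfying (A4) and (A5).*
2. *With stopped paths,*
$$\sup_{\mathcal P}E\|\tilde g-g^o\|\gtrsim n^{-s/(2s+d+2a)}+N^{-s/(2s+d+4a)}.$$
*For $a=1$, this remains true if the covariate is known to be a reversible diffusion with the diffusion coefficient of $Q_1$ and an unknown drift.*
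3. *Let $0<a\le1$, and restrict $\mathcal P$ to non-anticipating laws with covariate law $Q_a$. With complete paths, the maximal risk is still at least of order $(n\log n)^{-s/(2s+d+2a)}$.*

Both theorems are proved in the Appendix. Part 1 covers any additional instrument that has a fixed conditional law given $\bar X$ and is independent of $(T,C)$ given $\bar X$, because it can be simulated from complete paths. Part 2 covers, in the same way, any instrument generated from $X(0)$ and independent noise.

## 4. The Least Favourable Laws

An effect of the covariate on survival reweights the paths of the survivors by the exponential of a time integral. A change in the dynamics of the covariate does the same. We arrange for the two to cancel.

Let $Q$ be the law of a stationary reversible Feller process on a compact space, with generator $\mathcal L$ and invariant law $\mu$. Put $\lambda=-\log(1-q)$. Under the reference law $P_0$, the path has law $Q$, and $T$ is independent of it and exponential with rate $\lambda$. Thus (1) holds with $g^o\equiv1$.

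For a positive $\psi$ in the domain of $\mathcal L$ with $\int\psi^2d\mu=1$, define
$$
g_\psi=1-\frac{\mathcal L\psi}{\lambda\psi},\qquad 
L_t=\psi\{X(0)\}\,\psi\{X(t)\}\exp\Big(\lambda\int_0^t[g_\psi\{X(v)\}-1]\,dv\Big). \tag{6}
$$
The process $L$ is a mean-one $Q$-martingale (Ethier and Kurtz, 1986, Chapter 4, Lemma 3.2). The law $dQ^\psi=L_{t_0}\,dQ$ is the ground-state transform of $Q$. It is stationary, reversible and Markov, with marginal law $\psi^2\mu$. For $Q=Q_1$ it adds the drift $2\nabla\log\psi$.

**Proposition 1.** *There is a constant $c_0>0$, depending only on $q,B,t_0$, with the following property. Suppose that*
$$
0<\ell\le1,\qquad \|g_\psi-1\|_\infty\le\epsilon,\qquad\|\psi-1\|_\infty\le\epsilon\ell,\qquad\epsilon\log(2/\ell)\le c_0 .
$$
*Then there is a law of $(T,\bar X)$ with covariate law $Q^\psi$ that satisfies (A2), and satisfies (1) with $g^o=g_\psi$. Under any common independent censoring, its likelihood ratio to $P_0$ for $\{Y,\Delta,\bar X(Y)\}$ is uniformly $1+O(\epsilon\ell)$.*

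Here $\epsilon$ is the size of the effect, and $\ell$ plays the role of its correlation time along the path. In our applications the effect moves the quantile $\theta_g$ by about $\epsilon\ell^{1/2}$, which is what complete paths reveal. The proposition shows that stopped paths may reveal only $\epsilon\ell$.

## 5. Example: An Intermittent Treatment

Let $X(t)\in\{0,1\}$ indicate treatment. Every acceleration function then has the form $g(x)=\exp(\beta_0+\gamma x)$, so (1) is exactly the log-linear model of Gorfine et al. (2017). Let $\mathcal P_\nu$ be the set of laws satisfying (1), (A2) and (A3) for which $1/B\le g^o\le B$, and $X$ is a stationary Markov chain with both transition rates in $[\nu/2,2\nu]$.

**Theorem 3.** *For all large $n$, uniformly in $N\ge n$ and in $\nu\ge1$ with $\nu\log(2\nu)\le n^{1/2}$,*
$$
\inf_{\tilde\gamma}\sup_{\mathcal P_\nu}E|\tilde\gamma-\gamma^o|\asymp
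\begin{cases}(\nu/n)^{1/2}&\text{with complete paths,}\\ (\nu/n)^{1/2}+\nu/N^{1/2}&\text{with stopped paths.}\end{cases}
$$

When both transition rates equal $\nu$, the covariance of $X(0)$ with $\int_0^1X(t)dt$ is $(1-e^{-2\nu})/(8\nu)$. At $P_0$, the sandwich formula for the instrument $X(0)$ therefore gives a standard error of order $\nu/n^{1/2}$. By Theorem 3 with $N=n$, no estimator improves on this order uniformly over $\mathcal P_\nu$. This includes the augmented estimator of Gorfine et al. In contrast, a survey of treatment status in about $n\nu$ subjects, with no follow-up, reduces the minimax error by a factor of order $\nu^{1/2}$.

## 6. Summary

Under (A1)–(A5), the known form of the acceleration function can be dropped, and Theorems 1 and 2 give the exact price in rate. Restricting a single quantile makes the problem ill-posed of degree $a$, and losing the path at failure raises the degree to $2a$. Theorem 3 exhibits the same two losses in the log-linear model.

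The results have limits. Stationarity excludes covariates such as transplant status. The estimator (5) depends on $s$ and $a$ and searches a large net, so it establishes attainability and is not a practical algorithm. The laws of Proposition 1 use the freedom, left by (1), for failure to be associated with later covariate values. For non-anticipating laws we have shown that the first loss persists up to a logarithm, and we make no claim about the second.

## Appendix

We write $X_t$ for $X(t)$. The relation between the variance of a time integral and the resolvent is classical (Kipnis and Varadhan, 1986). The following lemma carries it over to the random horizon $\theta_g$.

**Lemma 1.** *Let $Q$ be as in Section 4, and let $g$ and $h$ be continuous with $1/B\le g\le B$. Let $H_v$ be the value of $(h/g)(X_t)$ at the time $t$ at which $\int_0^tg(X_u)du=v$. Put $J=\langle h,(1-\mathcal L)^{-1}h\rangle_\mu$. Then, for every $w\in L_2[0,1]$,*
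$$
E_Q\{A_g(h)^2\}\asymp J,\qquad E_Q\Big\{\int_0^1w(v)H_v\,dv\Big\}^2\lesssim J\int_0^1w^2,
$$
*with constants depending only on $B$.*

*Proof.* The time-changed process is Markov and symmetric with respect to $g\mu$, with generator $g^{-1}\mathcal L$ (Fukushima, Oshima and Takeda, 2011, Theorem 6.2.1). Therefore
$$
\rho(v)=E_Q\{g(X_0)H_uH_{u+v}\}=\langle h/g,\ e^{vg^{-1}\mathcal L}(h/g)\rangle_{g\mu}
$$
does not depend on $u$. By the spectral theorem it is nonnegative and nonincreasing. Since $A_g(h)=\int_0^1H_v\,dv$,
$$
E_Q\{A_g(h)^2\}\asymp\int_0^1(1-v)\rho(v)\,dv\asymp\int_0^1\rho\asymp\int_0^\infty e^{-v}\rho(v)\,dv=\langle h,(g-\mathcal L)^{-1}h\rangle_\mu .
$$
The last expression is within a factor $B$ of $J$, because $B^{-1}(1-\mathcal L)\le g-\mathcal L\le B(1-\mathcal L)$ as quadratic forms. The second claim follows from
$$
\iint w(u)w(v)\rho(|u-v|)\,du\,dv\le2\int_0^1\rho\int_0^1w^2. \qquad\square
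$$

Under $Q_a$ we have $J=\sum_j|\hat h_j|^2/(1+|2\pi j|^{2a})\asymp\|h\|_{-a}^2$, which verifies (A5).

### Proof of Theorem 1

We treat the two parts together.

*The net.* By Jackson's theorem, the part of any $g\in\mathcal G$ at frequencies $|j|>m$ has $L_2$ norm $O(m^{-s})$. Consequently
$$
\|h\|\lesssim k^a(\|h\|_{-a}+\delta),\qquad h\in\mathcal G-\mathcal G. \tag{7}
$$
In the norm $\|\cdot\|_{-a}$, frequencies above $k$ contribute $O(\delta)$. For $2^i\le k$, the $i$th dyadic block of frequencies has dimension $O(2^{id})$, and its component of $g$ lies in a ball of radius $O(2^{-i(s+a)})$. Cover this ball to accuracy $\delta2^i/k$. The logarithms of the covering numbers add up to at most a constant times
$$
\sum_{2^i\le k}2^{id}\{1+\log(k/2^i)\}\lesssim k^d,
$$
and the errors add up to $O(\delta)$. Moving the centres into $\mathcal G$ gives $\mathcal N$.

*The stochastic error.* We claim that, outside an event of probability $O(e^{-k^d})$,
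$$
|U_n(g,h)-U(g,h)|\lesssim\delta(\|h\|_{-a}+\delta)\quad\text{for all }g\in\mathcal N,\ h\in\mathcal N-\mathcal N. \tag{8}
$$
First replace $\hat G$ by $G$. All summands are then bounded. Those containing $A_g(h)$ have variance $O(\|h\|_{-a}^2)$ by (A5). Those of the form $h(X_0)$ have variance $O\{k^{2a}(\|h\|_{-a}+\delta)^2\}$ by (A4) and (7).

The choice of $k$ gives $k^d/n\lesssim\delta^2$, and for stopped paths also $k^{d+2a}/N\lesssim\delta^2$. Bernstein's inequality and a union bound over $\exp\{O(k^d)\}$ pairs $(g,h)$ now give (8) with $G$ in place of $\hat G$. The same argument gives $n^{-1}\sum_i|A_{gi}(h)|\lesssim\|h\|_{-a}+\delta$ for all these pairs.

Bitouzé, Laurent and Massart (1999) prove, with an absolute constant $c$, that
$$
\operatorname{pr}\Big\{n^{1/2}\sup_t\ \operatorname{pr}(T>t)\,|\hat G(t)-G(t)|>x\Big\}\le2.5\,e^{-2x^2+cx} \tag{9}
$$
for the untruncated Kaplan–Meier estimator. Truncation only reduces the error on $[0,B]$, and $\operatorname{pr}(T>B)\ge(t_0-B)/K$. Hence $\sup_{t\le B}|1/\hat G-1/G|\lesssim\delta$ with the required probability, and (8) follows.

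*Conclusion.* By (4), (A2) and (A5),
$$
U(g,g-g^o)\gtrsim\|g-g^o\|_{-a}^2,\qquad|U(g,h)|\lesssim\|g-g^o\|_{-a}\|h\|_{-a}. \tag{10}
$$
Let $g^*$ be the point of $\mathcal N$ nearest to $g^o$. On the event (8), the criterion in (5) is $O(\delta)$ at $g^*$, and therefore also at $\hat g$. Writing $z=\|\hat g-g^o\|_{-a}$, we obtain
$$
z^2\lesssim U(\hat g,\hat g-g^*)+U(\hat g,g^*-g^o)\lesssim\delta(z+\delta).
$$
Thus $z\lesssim\delta$, and (7) gives $\|\hat g-g^o\|\lesssim k^{-s}$. The loss is bounded, so the exceptional event contributes $O(e^{-k^d})=O(k^{-s})$ to the risk. $\square$

### Proof of Proposition 1

Write $\theta=\theta_{g_\psi}$, let $\mathcal F_t$ be generated by $\bar X(t)$, and let $E_\psi$ denote expectation under $Q^\psi$. All $O(\cdot)$ bounds in this proof hold for every path.

*Step 1: a martingale.* The process $M_t=1/L_t$ is a $Q^\psi$-martingale on $[0,t_0]$. By (6),
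$$
M_t=1+O(\epsilon),\qquad|M_t-M_u|\lesssim\epsilon(\ell+|t-u|).
$$
Since $\int_0^\theta\{g_\psi(X_t)-1\}dt=1-\theta$, we also have
$$
M_0=1+O(\epsilon\ell),\qquad e^{-\lambda\theta}M_\theta=\frac{e^{-\lambda}}{\psi(X_0)\psi(X_\theta)}=1-q+O(\epsilon\ell). \tag{11}
$$
Define $V_t=e^{-\lambda t}M_t+\int_0^t\lambda e^{-\lambda v}M_v\,dv$. For $u<t$,
$$
V_t-V_u=e^{-\lambda t}(M_t-M_u)+\int_u^t\lambda e^{-\lambda v}(M_v-M_u)\,dv .
$$
Hence $V$ is a bounded martingale, and $|V_t-V_u|\lesssim\epsilon(\ell+|t-u|)$.

*Step 2: a correction that stopped paths cannot detect.* For stopping times $\sigma\le\sigma'\le t_0$, put $\sigma_j=\min(\sigma+2^j\ell,\sigma')$ for $j\ge0$, and
$$
r_{\sigma,\sigma'}(t)=\sum_{j\ge0}\frac{I(\sigma<t\le\sigma_j)}{2^j\ell}\,(V_{\sigma_{j+1}}-V_{\sigma_j}).
$$
This function vanishes outside $(\sigma,\sigma']$ and satisfies
$$
|r_{\sigma,\sigma'}|\lesssim\epsilon\log(2/\ell),\qquad
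\int r_{\sigma,\sigma'}(t)\,dt=V_{\sigma'}-V_\sigma+O(\epsilon\ell),\qquad 
E_\psi\{r_{\sigma,\sigma'}(t)\mid\mathcal F_t\}=0. \tag{12}
$$
For the first property, each term is $O(\epsilon)$, and at most $1+\log_2(t_0/\ell)$ terms are nonzero.

For the second, every nonzero term has $\sigma_j-\sigma=2^j\ell$. The integral therefore telescopes to $V_{\sigma'}-V_{\sigma_0}$, and $V_{\sigma_0}-V_\sigma=O(\epsilon\ell)$.

For the third, let $D\in\mathcal F_t$. Then $D\cap\{\sigma<t\le\sigma_j\}\in\mathcal F_{\sigma_j}$, and optional sampling applies to each term.

*Step 3: the conditional density.* Let
$$
f^*(t)=\lambda e^{-\lambda t}M_{\min(t,t_0)}-r_{0,\theta}(t)-r_{\theta,t_0}(t),\qquad t\ge0.
$$
By (11), (12) and $V_0=M_0$,
$$
\begin{aligned}
\int_0^\theta f^*&=(V_\theta-e^{-\lambda\theta}M_\theta)-(V_\theta-V_0)+O(\epsilon\ell)=q+O(\epsilon\ell),\\
\int_\theta^\infty f^*&=(V_{t_0}-V_\theta+e^{-\lambda\theta}M_\theta)-(V_{t_0}-V_\theta)+O(\epsilon\ell)=1-q+O(\epsilon\ell).
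\end{aligned}
$$
The intervals $[0,\theta]$ and $(\theta,t_0]$ have lengths at least $1/B$ and $t_0-B$. We can therefore add a function $b(t)=O(\epsilon\ell)$, constant on each interval and zero after $t_0$, that makes the two masses exactly $q$ and $1-q$.

Set $f(t\mid\bar X)=f^*(t)+b(t)$. On $[0,t_0]$ it equals $\lambda e^{-\lambda t}+O\{\epsilon\log(2/\ell)\}$, and after $t_0$ it is positive. For small $c_0$ it is a probability density that satisfies (A2) and (1).

*Step 4: the observed law.* Let $\Phi_t\ge0$ be a bounded measurable function of $\{t,\bar X(t)\}$. By the last property in (12), and since $L_tM_t=1$,
$$
\begin{aligned}
E\{\Phi_TI(T\le t_0)\}&=\int_0^{t_0}E_\psi[\Phi_t\{\lambda e^{-\lambda t}M_t+b(t)\}]\,dt\\
&=\int_0^{t_0}E_Q[\Phi_t\{\lambda e^{-\lambda t}+L_{t_0}b(t)\}]\,dt\\
&=\{1+O(\epsilon\ell)\}\,E_{P_0}\{\Phi_TI(T\le t_0)\}.
\end{aligned}
$$
Moreover,
$$
E\{\Phi_{t_0}I(T>t_0)\}=e^{-\lambda t_0}E_\psi(\Phi_{t_0}M_{t_0})=E_{P_0}\{\Phi_{t_0}I(T>t_0)\}.
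$$
The likelihood ratio for the data stopped at $\min(T,t_0)$ is thus $1+O(\epsilon\ell)$. Independent censoring replaces this ratio by a conditional expectation of it, which obeys the same bound. $\square$

### Proof of Theorem 2

Let $\varphi=\nabla^2\varphi_0$, where $\varphi_0\ne0$ is smooth and compactly supported in $(0,1)^d$. For a large integer $k$ and a binary vector $\omega$ indexed by $j\in\{0,\dots,k-1\}^d$, put
$$
v_\omega(x)=\sum_j\omega_j\varphi(kx-j).
$$
The Varshamov–Gilbert bound gives a set $\Omega$ of such vectors that contains $0$, has $\log|\Omega|\gtrsim k^d$, and satisfies $\|v_\omega-v_{\omega'}\|\gtrsim1$ for distinct members.

Derivatives of $v_\omega$ of order $m$ are $O(k^m)$. Also, $v_\omega$ is $k^{-2}$ times the Laplacian of a bounded function. Thus $\|v_\omega\|_2\lesssim k^2$ and $\|v_\omega\|_{-2}\lesssim k^{-2}$, and interpolation gives $\|v_\omega\|_r\lesssim k^r$ for $|r|\le2$. Together with $\|v\|^2\le\|v\|_{2a}\|v\|_{-2a}$, this yields
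$$
\|v_\omega\|_{-a}\lesssim k^{-a},\qquad\|v_\omega-v_{\omega'}\|_{2a}\gtrsim k^{2a}\quad(\omega\ne\omega'). \tag{13}
$$

Set $\epsilon=c_1k^{-s}$ and $\ell=k^{-2a}$, where $c_1$ is a small constant. We use Fano's method in the following form (Tsybakov, 2009, Theorem 2.5). Suppose that the functions $g_\omega$ are separated by a constant multiple of $\epsilon$, and that each law of the sample has Kullback–Leibler divergence at most $\log(|\Omega|-1)/16$ from the law indexed by $0$. Then the maximal risk of every estimator is at least of order $\epsilon$. We bound each divergence by the chi-squared divergence.

*Part 1.* Keep the given covariate law, and define $P_0$ from it as in Section 4. Let $g=g_\omega=1+\epsilon v_\omega$, which lies in $\mathcal G$ for small $c_1$. Take
$$
f(t\mid\bar X)=\lambda e^{-\lambda t}+b(t),
$$
where $b$ is constant on $[0,\theta_g]$ and on $(\theta_g,t_0]$, and zero afterwards. Choose the two constants so that $[0,\theta_g]$ has mass $q$ and the total mass is one. Since $1-\theta_g=A_g(g-1)$, we have $|b|\lesssim|A_g(g-1)|\lesssim\epsilon$. The law therefore belongs to $\mathcal P$, and its divergence from $P_0$ is
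$$
O[E\{A_g(g-1)^2\}] \tag{14}
$$
per subject. By (A5) and (13), this is $O(\epsilon^2\ell)$. The additional baseline values contribute nothing. With $k=\lceil n^{1/(2s+d+2a)}\rceil$ the total divergence is $O(c_1^2k^d)$, and the claim follows for small $c_1$.

*Part 2.* Part 1 gives the first term, which dominates when $a=0$. For $a>0$, let $Q=Q_a$ and let $\psi_\omega$ be $1+\epsilon\ell v_\omega$, normalized in $L_2$. Then $\|\psi_\omega-1\|_\infty\lesssim\epsilon\ell$, and (6) gives
$$
g_\omega=1-\frac{\epsilon\ell\,\mathcal Lv_\omega}{\lambda(1+\epsilon\ell v_\omega)} .
$$
For smooth $w$,
$$
\|\mathcal Lw\|_\infty\lesssim k^{2a}\|w\|_\infty+k^{2a-2}\max_{i,j}\|\partial_i\partial_jw\|_\infty .
$$
This is immediate for $a=1$. For $a<1$, $\mathcal Lw(x)$ is a constant multiple of
$$
\int_{\mathbb R^d}\{w(x+y)+w(x-y)-2w(x)\}\,|y|^{-d-2a}\,dy,
$$
and the bound follows by splitting the integral at $|y|=1/k$.

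Since $\mathcal L$ commutes with differentiation, the derivatives of $g_\omega-1$ of order $m$ are $O(\epsilon k^m)$. Its $s$-Hölder norm is therefore $O(c_1)$, so $g_\omega\in\mathcal G$. By (13), for large $k$ and $\omega\ne\omega'$,
$$
\|g_\omega-g_{\omega'}\|\ge\lambda^{-1}\epsilon\ell\,\|\mathcal L(v_\omega-v_{\omega'})\|-O(\epsilon^2\ell)\gtrsim\epsilon .
$$

As $\epsilon\log(2/\ell)\to0$, Proposition 1 applies with a constant multiple of $\epsilon$. The resulting laws belong to $\mathcal P$, because $Q^{\psi_\omega}$ is stationary and has density $1+O(\epsilon)$ with respect to $Q_a$.

Each followed subject has likelihood ratio $1+O(\epsilon\ell)$. So does each additional baseline value, whose ratio is $\psi_\omega^2$. The total divergence is thus $O(N\epsilon^2\ell^2)$. For $k=\lceil N^{1/(2s+d+4a)}\rceil$ this is $O(c_1^2k^d)$, which gives the second term. When $a=1$, every covariate law used here is a diffusion of the stated kind.

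*Part 3.* Let $g=1+h$ with $h=\epsilon v_\omega$, and let $H$ be as in Lemma 1. For $0\le v\le1$ define
$$
R(v)=\int_0^{\min(v,1-\ell)}\frac{H_u}{1-u}\,du+H_vI(v>1-\ell).
$$
Put $r(t)=g(X_t)R\{\int_0^tg(X_u)du\}$ for $t\le\theta_g$, and $r(t)=0$ afterwards. The process $r$ is adapted, and $|r|\lesssim\epsilon\log(2/\ell)\to0$. By Fubini's theorem,
$$
\int_0^{\theta_g}r(t)\,dt=\int_0^1R(v)\,dv=\int_0^1H_v\,dv=1-\theta_g .
$$
Give $T$ the conditional hazard $\lambda\{1+r(t)\}$. The cumulative hazard at $\theta_g$ is then $\lambda$, so this is a non-anticipating law in $\mathcal P$.

Its likelihood ratio to $P_0$ is $\{1+r(T)\}\exp(-\lambda\int_0^Tr)$, so its divergence is $O(E\int r^2)$. By Lemma 1 and (13),
$$
E\int r^2\lesssim\epsilon^2\ell\int_0^1\!\int_0^{\min(v,1-\ell)}\frac{du\,dv}{(1-u)^2}+\epsilon^2\ell\lesssim\epsilon^2\ell\log k .
$$
The choice $k=\lceil(n\log n)^{1/(2s+d+2a)}\rceil$ completes the proof. $\square$

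### Proof of Theorem 3

Lemma 1 gives, uniformly over $\mathcal P_\nu$,
$$
E\{A_g(h)^2\}\asymp\|h\|_*^2,\qquad\text{where }\ \|h\|_*^2=\{Eh(X_0)\}^2+\nu^{-1}\{h(1)-h(0)\}^2 .
$$
Hence (10) holds with $\|\cdot\|_*$ in place of $\|\cdot\|_{-a}$.

*Lower bounds.* Let $Q$ be the chain with both rates equal to $\nu$, and let $v(x)=2x-1$, so that $\mathcal Lv=-2\nu v$.

First take $g=1+\epsilon v$ with $\epsilon=c_1(\nu/n)^{1/2}$. The construction leading to (14) has total divergence $O(n\epsilon^2/\nu)=O(c_1^2)$ from $P_0$, even with complete paths.

Next take $\ell=1/\nu$, $\epsilon=c_1\nu/N^{1/2}$, and $\psi$ proportional to $1+\epsilon\ell v$. Then
$$
g_\psi=1+\frac{2\epsilon v}{\lambda(1+\epsilon\ell v)},
$$
and $Q^\psi$ is the stationary chain with rates $\nu\psi(1-x)/\psi(x)\in[\nu/2,2\nu]$. Since $\epsilon\log(2/\ell)\le c_1$, Proposition 1 applies for small $c_1$. The total divergence for stopped paths is $O(N\epsilon^2\ell^2)=O(c_1^2)$.

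Both alternatives have $|\gamma|\asymp\epsilon$, whereas $\gamma=0$ under $P_0$. Pinsker's inequality and Le Cam's two-point argument give the two lower bounds.

*Upper bounds.* Use half of the followed subjects to estimate $p=EX_0$ by a sample mean $\hat p$. Except with probability $O(e^{-cn^{1/2}})$ for some $c>0$, we have $|\hat p-p|\le\nu^{-1/2}$. Condition on such a value of $\hat p$.

The norm in which $h_1=1$ and $h_2=\nu^{1/2}(x-\hat p)$ are orthonormal is then uniformly equivalent to $\|\cdot\|_*$. Let $U(g)=\{U(g,h_1),U(g,h_2)\}$, and define $U_n(g)$ likewise from the remaining data. By (10), $|U(g)|\asymp\|g-g^o\|_*$.

Put $\delta=n^{-1/2}$ for complete paths and $\delta=n^{-1/2}+(\nu/N)^{1/2}$ for stopped paths. All summands in $U_n(g)$ are $O(\nu^{1/2})$, and $E\{A_g(h_j)^2\}\lesssim1$. Bernstein's inequality shows that $n^{-1}\sum_i|A_{gi}(h_j)|\lesssim1$, except with probability $O(e^{-cn^{1/2}})$. Bernstein's inequality and (9) then give, for each $g$,
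$$
\operatorname{pr}\{|U_n(g)-U(g)|>x\delta\}\lesssim e^{-cx},\qquad1\le x\lesssim n^{1/2}. \tag{15}
$$

Let $\hat g$ minimize $|U_n|$ over a maximal $\delta$-separated subset of $[1/B,B]^2$, in the norm defined by $h_1$ and $h_2$. Let $g^*$ be its point nearest to $g^o$. The subset has diameter $O(1)$, and it has $O(j^2)$ points within distance $j\delta$ of $g^o$.

Suppose that $\|\hat g-g^o\|_*>x\delta$, where $x$ exceeds a large constant. Then either $|U_n(g^*)-U(g^*)|\gtrsim x\delta$, or some point $g$ of the subset at distance more than $x\delta$ from $g^o$ has $|U_n(g)-U(g)|\gtrsim\|g-g^o\|_*$. By (15), this has probability $O(\sum_{j\ge x-1}j^2e^{-c'j})$ for some $c'>0$. Integrating over $x$ gives $E\|\hat g-g^o\|_*\lesssim\delta$.

Finally, put $\hat\gamma=\log\{\hat g(1)/\hat g(0)\}$. Then $|\hat\gamma-\gamma^o|\lesssim\nu^{1/2}\|\hat g-g^o\|_*$, which gives both upper bounds. $\square$
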